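# Optimality and Stability of Multi-Knockoffs: Matching Any Stable Selector in Arbitrary Sparse Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoffs control the false discovery rate (FDR) however the outcome depends on the features. We ask how much power this guarantee costs, and whether the selections must depend on the random knockoffs. We answer both questions to first order, for Gaussian features and arbitrary sparse responses whose relevant features are placed at random. Take any selection algorithm, with or without an error guarantee, and run it on subsamples that keep each observation with probability $p$. We show that there are importance scores with which the multi-knockoff procedure of Gimenez and Zou, on the same data, selects almost every relevant feature that the algorithm returns with frequency at least $p'>p$. The procedure also selects almost no null features, and its output barely changes when the knockoffs are redrawn. One choice of scores achieves this uniformly over response models, and the frequency threshold $p$ is sharp. Consequently, multi-knockoffs attain the optimal sample size for support recovery, including its constant, in every class of such models.

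## 1 INTRODUCTION

Suppose that an outcome $Y$ is driven by a few of the features $X_1,\dots,X_d$ through an unknown mechanism, and that we want to find those features. In a genetic study, for instance, a handful of variants may affect a disease through thresholds and interactions that nobody can specify in advance.

Model-X knockoffs (Candès et al., 2018), which build on Barber and Candès (2015), were designed for this situation. They compare each feature with a synthetic copy and control the FDR without a model for $Y|X$. Gimenez and Zou (2019) observed that the procedure is unstable and that it loses its power when few features matter. They proposed sampling several copies jointly, with a covariance chosen by entropy maximization. They proved FDR control and demonstrated the gains in power and stability by simulation.

Most theory on the power of knockoffs concerns linear models (Liu and Rigollet, 2019; Fan et al., 2020; Spector and Janson, 2022). There, Ke et al. (2020) showed that knockoffs attain the optimal phase diagram for orthogonal designs, and Li and Fithian (2021) found designs on which every fixed-X knockoff method fails. For general responses, Spector and Fithian (2022) identified statistics that are asymptotically best *among knockoff statistics*, on average over a prior and under a local dependence condition. This leaves open whether a different method could do much better. Scarlett and Cevher (2017) gave general information-theoretic bounds on support recovery, for independent features and without an FDR requirement.

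Stability has mostly been pursued by aggregating over subsamples (Meinshausen and Bühlmann, 2010), aggregating over knockoff draws (Ren et al., 2023; Ren and Barber, 2024), or smoothing the filter (Ramdas, 2026). We are not aware of a result that compares knockoffs with all selection methods over all sparse responses.

**Our Contributions.** We prove such a comparison for the unmodified multi-knockoff procedure. With suitable scores it finds, up to a negligible number of exceptions, every relevant feature that a given method finds stably under subsampling. It needs no additional data, and its output is asymptotically unaffected by the knockoff draw. We assume no linearity, smoothness or minimum signal strength. The knockoffs need only be nondegenerate, and entropy maximization gives nondegenerate knockoffs whenever any construction does. These results describe statistical limits: our scores are not computationally efficient.

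## 2 BACKGROUND ON MULTI-KNOCKOFFS

We observe $N\ge2$ i.i.d. copies of $(X,Y)$, where $X\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$ is a known correlation matrix. Feature $j$ is null if $X_j$ is independent of $Y$ given $X_{-j}$. We write $\mathcal H_1$ for the set of non-nulls.

Gaussian multi-knockoffs $X^1,\dots,X^\kappa$ of $X^0=X$ are sampled row by row without looking at $Y$. The vector $(X^0,\dots,X^\kappa)$ is centered Gaussian with

$$\operatorname{Cov}(X^a)=\Sigma,\qquad \operatorname{Cov}(X^a,X^{a'})=\Sigma-D\ \ (a\ne a'),\qquad 0\preceq D=\operatorname{diag}(s_1,\dots,s_d)\preceq\tfrac{\kappa+1}{\kappa}\Sigma. \tag{1}$$

The entropy construction takes the $D$ that maximizes

$$\log\det\big(\tfrac{\kappa+1}{\kappa}\Sigma-D\big)+\kappa\sum_j\log s_j. \tag{2}$$

The augmented data matrix $\mathbf X$ has columns $c=(j,a)$, and we identify feature $j$ with its original column $(j,0)$. Importance scores $T_c\ge0$ are functions of $(\mathbf X,\mathbf Y)$. They must be *equivariant*: permuting the $\kappa+1$ columns of a feature permutes their scores and leaves the other scores unchanged.

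Let $\kappa_j$ index the highest-scoring column of feature $j$, with ties broken at random, and let $\tau_j$ be the gap between its two highest scores. Let $\hat\tau$ be the smallest positive value $\tau$ among the $\tau_j$ such that

$$\frac{1+\#\{j:\kappa_j\ge1,\ \tau_j\ge\tau\}}{\kappa\,(\#\{j:\kappa_j=0,\ \tau_j\ge\tau\}\vee1)}\le q, \tag{3}$$

with $\hat\tau=\infty$ if there is none. The procedure returns $\hat{\mathcal S}=\{j:\kappa_j=0,\ \tau_j\ge\hat\tau\}$. For any equivariant scores and any law of $Y|X$, its FDR is at most $q$ (Gimenez and Zou, 2019, Proposition 3.3).

**Comparing with Other Methods.** Fix a $\sigma$-finite measure $\mu$ on the response space, such as counting or Lebesgue measure, and a sparsity bound $k\ge1$.

**Definition 2.1 (Response model).** A response model is any conditional density $f(y|x)$ with respect to $\mu$, where $x\in\mathbb R^k$. Under $\mathbb P_f$, an ordered tuple $U$ of $k$ distinct features is drawn uniformly, and all observations then follow $Y|X\sim f(\cdot|X_U)$.

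The model may ignore some of its arguments, so $\mathcal H_1\subset U$. Averaging over $U$ is standard in support recovery. Without it, an algorithm could name the right features without looking at the data.

**Definition 2.2 (Selection frequency).** A selector is any algorithm, possibly randomized, that maps a dataset to a set of at most $k$ features. Its selection frequency $\Pi_j$ is the probability, given the data, that it returns $j$ when each observation is kept independently with probability $p$.

The selector sees the original features only and need not control any error rate. Thresholding $\Pi_j$ with $p=1/2$ is, up to the subsampling scheme, the stability selection of Meinshausen and Bühlmann (2010).

## 3 MATCHING ANY STABLE SELECTOR

**Why a Direct Approach Fails.** One could try running the selector on the augmented matrix. However, that matrix has more columns and a different covariance, and nothing is known about how the selector behaves on it. The selector may also prefer a knockoff to its original, or need several originals together before it detects any of them. We will use only the fact that the selector succeeds, as evidence that the data contain enough information.

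### 3.1 Main Result

We let $d\to\infty$ with $q$ fixed. The quantities $N,k,\kappa,\Sigma,D,\mu$ and the selector may all vary with $d$. Put

$$L=\log(d/k),\qquad \bar r^2=\frac1{d(d-1)}\sum_{i\ne j}\Sigma_{ij}^2,$$

and write $\|\cdot\|$ for the operator norm. We assume:

- **(A1)** $\kappa\ge\max(2,1/q)$ and $\log(\kappa\|\Sigma\|)=o(L)$. In particular $L\to\infty$.
- **(A2)** $k\,\bar r\log N\to0$.
- **(A3)** The knockoffs are nondegenerate: $\lim_{\epsilon\downarrow0}\limsup_d\frac1d\#\{j:s_j<\epsilon\}=0$.

Suppose that $\kappa\ge\max(2,1/q)$ is fixed, the eigenvalues of $\Sigma$ are bounded above and below, and $D$ is the entropy construction. Since $\bar r^2\le(\|\Sigma\|-1)/(d-1)$, Proposition 3.3 below shows that all three assumptions hold when $k\log N=o(\sqrt d)$. For independent features they hold whenever $k=o(d)$.

**Theorem 3.1.** *Assume (A1)–(A3) and fix $0<p<p'\le1$. For every selector there are equivariant importance scores, using one auxiliary random threshold $t$, with the following properties.*

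1. *The FDR is at most $q$ for every law of $Y|X$, in finite samples.*
2. *With suprema taken over all response models,*
$$\sup_f\mathbb E_f\,\#\{j\in\mathcal H_1:\Pi_j\ge p',\ j\notin\hat{\mathcal S}\}=o(k),\qquad \sup_f\mathbb E_f|\hat{\mathcal S}\setminus\mathcal H_1|=o(k).$$
3. *If $\hat{\mathcal S}'$ uses the same data and the same $t$, but independently redrawn knockoffs, then*
$$\sup_f\mathbb E_f|\hat{\mathcal S}\,\triangle\,\hat{\mathcal S}'|=o(k).$$

The scores do not depend on $f$ or $U$. When $k$ is bounded, each $o(k)$ bound means that the corresponding set is empty with probability tending to one. Part 3 covers all signal strengths, including those at the edge of detection. We prove the theorem in Appendix B.5.

### 3.2 Scores Based on Penalized Likelihood

We first construct explicit scores for a finitely supported prior $\pi$ on response models. Since $U$ is uniformly ordered, we may take $\pi$ to be invariant under permutations of the arguments of $f$.

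A *candidate* is a set $B$ of at most $k$ columns, no two of which belong to the same feature. For a set $R$ of rows, define

$$W(\mathbf y_R|\mathbf X_{R,B})=\int\prod_{i\in R}\mathbb E_Z\, f(y_i|X_{i,B},Z)\,\pi(df),\qquad Z\sim\mathcal N(0,I_{k-|B|}). \tag{4}$$

Thus the arguments that $B$ does not supply are replaced by independent noise.

> **Algorithm 1: Soft scores for a prior**
>
> **Input:** augmented data; a prior $\pi$; a finite set of rates $\mathcal P\subset(p,1)$; a number $\gamma\le1/4$ with $1/\gamma$ a positive integer.
>
> 1. Draw a rate uniformly from $\mathcal P$. Form $R$ by keeping each row with that probability.
> 2. Draw $\lambda$ uniformly from $\{(1+\gamma+i\gamma^2)L:1\le i\le1/\gamma\}$.
> 3. Let $\hat B$ maximize $\log W(\mathbf Y_R|\mathbf X_{R,B})-\lambda|B|$ over candidates, breaking ties uniformly.
>
> **Output:** $\psi_c=\mathbb P(c\in\hat B\mid\mathbf X,\mathbf Y)$ for every column $c$.

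These scores are equivariant. For any equivariant $\psi$ with entries in $[0,1]$, let $\psi'$ be its value after the knockoffs are redrawn. For a constant $\alpha>0$, set

$$\operatorname{Risk}(f,\psi)=\frac1k\,\mathbb E_f\Big[\sum_{c\notin\mathcal H_1}\psi_c+\sum_{j\in\mathcal H_1:\,\Pi_j\ge p'}(\alpha-\psi_j)_++\sum_{j=1}^d|\psi_j-\psi'_j|\Big]. \tag{5}$$

The first sum includes all knockoff columns.

**Proposition 3.2.** *Assume (A1)–(A3). There are $\alpha,K>0$, depending only on $p$ and $p'$, such that the following holds. For each $\gamma$ there is a set $\mathcal P$ for which, when $d$ is large, Algorithm 1 satisfies*
$$\int\operatorname{Risk}(f,\psi)\,\pi(df)\le K\gamma$$
*for every prior $\pi$ and every selector.*

Algorithm 1 does not use the selector, so on average over its prior it matches all selectors at once. Theorem 3.1 will follow by a minimax argument.

We prove the proposition in Appendix B.4. The proof studies the maximizer $B_0$ of a penalized likelihood over subsets of the *true* tuple $U$. This set does not involve the knockoffs. We show that:

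- the search over all candidates essentially returns $B_0$;
- a selector finds almost no relevant features outside the analogous set for its subsample;
- almost all features lying in those sets for more than a fraction $p$ of the subsamples lie in $B_0$.

### 3.3 The Role of Entropy Maximization

Some condition like (A3) is needed, because a feature with $s_j=0$ ties with its copies and is never selected. Gimenez and Zou (2019, Appendix C.3) give a well-conditioned example in which the semidefinite programming construction does this to a third of the features. Entropy maximization avoids degeneracy whenever it can be avoided.

**Proposition 3.3.** *Let $D$ maximize (2). Let $\tilde X$ be any valid knockoff of $X$, Gaussian or not, and put $s'_j=1-\operatorname{Corr}(X_j,\tilde X_j)$. Then*
$$\frac1d\sum_j\frac{s'_j}{s_j}\le2\qquad\text{and}\qquad\frac1d\sum_j\frac1{s_j}\le\frac1{\lambda_{\min}(\Sigma)}.$$
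*Hence the entropy construction satisfies (A3) if any knockoff construction does, and also if $\lambda_{\min}(\Sigma)$ is bounded away from zero.*

The proof is in Appendix A.1.

## 4 CONSEQUENCES

### 4.1 Optimal Sample Size in Every Model Class

**Corollary 4.1.** *Let $\mathcal F$ be any class of response models with exactly $k$ non-nulls. Suppose that some estimator $\hat S_0$, based on $N_0\to\infty$ observations, has $\sup_{f\in\mathcal F}\mathbb E_f|\hat S_0\triangle\mathcal H_1|=o(k)$. Fix $\delta>0$, let $N=\lceil(1+\delta)N_0\rceil$, and assume (A1)–(A3). Then the multi-knockoff procedure with suitable scores has*
$$\sup_{f\in\mathcal F}\mathbb E_f|\hat{\mathcal S}\triangle\mathcal H_1|=o(k),$$
*and its FDR is at most $q$ for every law of $Y|X$, inside or outside $\mathcal F$.*

The corollary applies to logistic, single-index, additive and pure interaction models alike, even when their optimal sample size is unknown. When a sharp threshold is known, as for the sparse linear model of Reeves et al. (2019), multi-knockoffs inherit it.

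### 4.2 The Frequency Threshold Is Sharp

**Proposition 4.2.** *For every $p\in(0,1)$, part 2 of Theorem 3.1 is false with $p'=p$, even when $k=1$ and $\Sigma=D=I$.*

Both results are proved in Appendix C.

## 5 DISCUSSION

We have shown that, in sparse problems with Gaussian features, FDR control by multi-knockoffs has no first-order cost in sample size, whatever the response model. The same scores remove the dependence on the knockoff draw. Multiple copies lower the detection threshold and keep a feature from being reconstructed by a competing candidate (Lemma A.1). Entropy maximization supplies the required separation between features and copies.

The result has limits. The guarantees average over the positions of the relevant features, and the errors are measured against a known bound $k$. The scores require exhaustive search and, for the uniform statement, a minimax argument. We do not know whether (A2) can be removed, or when efficient scores achieve the same guarantees.

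# APPENDIX

Throughout, $\Delta=kL$ and $d$ is sufficiently large.

## A GEOMETRY OF GAUSSIAN MULTI-KNOCKOFFS

### A.1 Proof of Proposition 3.3

The argument is the usual proportional fairness property of a logarithmic objective. Put $H=\frac{\kappa+1}\kappa\Sigma-D$. The maximizer of (2) is interior, so $(H^{-1})_{jj}=\kappa/s_j$. Therefore

$$d=\operatorname{tr}(H^{-1}H)=\tfrac{\kappa+1}\kappa\operatorname{tr}(H^{-1}\Sigma)-\kappa d,$$

which gives $\operatorname{tr}(H^{-1}\Sigma)=\kappa d$. For any diagonal $D'\preceq2\Sigma$, it follows that

$$\kappa\sum_jD'_{jj}/s_j=\operatorname{tr}(H^{-1}D')\le2\kappa d.$$

This applies to $D'=\operatorname{diag}(s')$, because $\operatorname{Cov}(X+\tilde X)=2(2\Sigma-D')$. It also applies to $D'=2\lambda_{\min}(\Sigma)I$. These are the two claimed bounds, and the statements about (A3) follow by Markov's inequality. For instance, at most $2\epsilon d$ features have both $s'_j\ge\epsilon$ and $s_j<\epsilon^2$. ∎

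### A.2 A Candidate Cannot Reconstruct the Features It Omits

**Lemma A.1.** *Let $\kappa\ge2$. For every candidate $B$ and every $A\subset U\setminus B$,*
$$\operatorname{Cov}(X_A\mid X_{(U\cup B)\setminus A})\succeq\tfrac13D_{AA}.$$

*Proof.* By (1), $2\Sigma-D\succeq D/3$. Hence

$$\operatorname{Var}(x^\top X^0+y^\top X^1)=\tfrac12(x+y)^\top(2\Sigma-D)(x+y)+\tfrac12(x-y)^\top D(x-y)\ge\tfrac13(x^\top Dx+y^\top Dy).$$

The set $U\cup B$ contains at most two columns of each feature. By exchangeability, $X_{U\cup B}$ has the law of a subvector of $(X^0,X^1)$. Minimizing the variance over the coefficients outside $A$ proves the claim. ∎

### A.3 The Shadow of a Candidate

By (A2), we can choose $\xi>0$ with $k\bar r=o(\xi)$ and $\xi\log N\to0$. Put $\eta=\max(\xi,1/L)$, which tends to zero. Let $\zeta$ be the fraction of features with $s_j<\eta$. By (A3), $\zeta\to0$.

Put $U_0=\{j\in U:s_j<\eta\}$, and call $U$ *regular* if

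$$\|\Sigma_{UU}-I\|_F\le\xi\qquad\text{and}\qquad|U_0|\le\sqrt\zeta\,k.$$

We have $\mathbb E\|\Sigma_{UU}-I\|_F^2\le k^2\bar r^2$ and $\mathbb E|U_0|=\zeta k$. Thus $U$ is regular with probability tending to one.

The next lemma assigns to each candidate a *shadow* $C\subset U$, outside which the candidate is nearly uninformative. It also shows that few candidates have large shadows.

**Lemma A.2.** *For each $U$ and each candidate $B$ there is a set $C=C(B)\subset U$, depending only on $(U,B)$, such that:*

*(a) $U\cap B\subset C$;*

*(b) if $U$ is regular, then $\operatorname{Cov}(X_{U\setminus C}\mid X_C,X_B)\succeq(1+30\eta)^{-1}I$;*

*(c) the excess $\operatorname{ex}(B)=|B|-|C(B)|$ satisfies $\mathbb E\big[\mathbf 1\{U\text{ regular}\}\sum_Be^{-\operatorname{ex}(B)L}\big]\le e^{o(\Delta)}$.*

*Proof.* We use the upper barrier of Batson et al. (2012). For $1\le j\le d$, let $z_j$ be the $L^2$ projection of the random variable $X_j$ onto the span of $X_B$ and $X_{U_0}$. This span has dimension at most $2k$, and $\sum_jz_jz_j^\top\preceq\|\Sigma\|I$ on it. If the span is trivial, every feature below is accepted.

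Start from $Q=0$ and $u=\eta^2$, and go through $U\setminus U_0$ in order. Write $P_u=(uI-Q)^{-1}$ and $u'=u+\eta^2/k$. Accept the current feature $j$ if

$$\frac{z_j^\top P_{u'}^2z_j}{\operatorname{tr}P_u-\operatorname{tr}P_{u'}}+z_j^\top P_{u'}z_j\le1,$$

and in that case replace $(Q,u)$ by $(Q+z_jz_j^\top,u')$. Otherwise reject $j$. Let $C$ consist of $U_0$ and the rejected features.

By the Sherman–Morrison formula, an acceptance preserves $Q\prec uI$ and does not increase $\operatorname{tr}P_u$. So $\operatorname{tr}P_u\le2k/\eta^2$ throughout, and finally $Q\preceq2\eta^2I$. A feature in $B$ has $\|z_j\|=1$ and cannot be accepted. This proves (a).

For (b), put $V=U\setminus(U_0\cup B)$ and $A=U\setminus C\subset V$. Let $Z$ have columns $z_j$ for $j\in V$, and write

$$\operatorname{Cov}(X_V\mid X_B,X_{U_0})=\Sigma_{VV}-Z^\top Z=I-F.$$

Lemma A.1 gives $I-F\succeq(\eta/3)I$. We have $\|Z\|^2\le2$ and $\|Z_A\|^2\le2\eta^2$, so the submatrix of $F$ with columns $A$ has norm at most $\xi+2\eta\le3\eta$. The identity

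$$(I-F)^{-1}=I+F+F(I-F)^{-1}F$$

then bounds the norm of the $A\times A$ block of $(I-F)^{-1}$ by $1+30\eta$. That block is the inverse of the covariance in (b).

For (c), note that $\operatorname{tr}P_u-\operatorname{tr}P_{u'}\ge(\eta^2/k)\operatorname{tr}P_{u'}^2$. The left side of the acceptance test, summed over all $d$ features, is therefore at most $n_0=3\|\Sigma\|k/\eta^2$. So at each step at most $n_0$ features would be rejected. By (A1), $\log(n_0/k)=o(L)$.

Fix $B$. There are at most $3^k$ ways to label the positions of $U$ as belonging to $U_0$, accepted, or rejected. For a labeling with $n_1$ rejections, there are at most $d^{k-n_1}n_0^{n_1}$ tuples: choose $U_0$ first, then the other entries in order. There are at least $(d/2)^k$ tuples in all, and regularity gives $n_1\ge|C|-\sqrt\zeta k$. Hence

$$\mathbb P(U\text{ regular},\ |C(B)|=n)\le6^k(n_0/k)^ke^{-nL+\sqrt\zeta\Delta}=e^{-nL+o(\Delta)}.$$

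The number of candidates of size $n'$ is $\binom d{n'}(\kappa+1)^{n'}\le e^{n'L+k}(\kappa+1)^k=e^{n'L+o(\Delta)}$. Summing over $n,n'\le k$ proves (c). ∎

## B PROOFS

We write "w.h.p." for probability $1-o(1)$, and $x\lesssim y$ for $x\le y+o(\Delta)$. These error terms are deterministic and do not depend on the prior or the selector. We will often use the following consequence of Markov's inequality.

**(M)** Consider at most $K_0^k$ nonnegative random variables, with $K_0$ independent of $d$. Suppose that each has expectation at most 2 when restricted to a common event of probability $1-o(1)$. Then w.h.p. all their logarithms are at most $k\sqrt L$, and so are $\lesssim0$.

In applications of (M), subsets of $U$ are indexed by their positions in the tuple.

### B.1 Subsamples and Decorrelation

**Constants.** Choose $p_0\in(p/p',1)$. Then choose $r_0>0$ small and an integer $m$ large so that

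$$p_0+2r_0<1,\qquad m_0:=\lfloor m(p+2r_0)/p_0\rfloor+1<mp'.$$

Put $\alpha=p'-m_0/m$. Constants hidden in $O(\cdot)$ will depend only on these choices.

Given $\gamma$, use (A3) to fix $\epsilon\in(0,1)$ such that eventually at most $\gamma d$ features have $s_j<\epsilon$. Set

$$\sigma=\gamma^3\epsilon,\qquad M=\lceil\sigma^{-2}\rceil,\qquad\beta=r_0/(2M+1).$$

**Subsamples.** View $[0,p_0)$ as a circle. For $1\le b\le m$, let $J_b\subset[0,p_0)$ be the arc of length $p$ starting at $bp_0/m$. Let $J_0=[0,p_0+r_0]$. Write $J^{(r)}$ for the set of nonnegative reals within distance $r$ of $J$. For $r\le r_0$, the sets $J_1^{(r)},\dots,J_m^{(r)}$ lie in $J_0$, and no point belongs to more than $m_0$ of them.

Give the rows independent uniform labels $\omega_i\in[0,1]$, and set

$$R_{b,\ell}=\{i:\omega_i\in J_b^{(2\ell\beta)}\},\qquad0\le b\le m,\quad1\le\ell\le M.$$

We take $\mathcal P=\{p_0+r_0+2\ell\beta:1\le\ell\le M\}$. Algorithm 1 then uses $R=R_{0,\ell}$ with $\ell$ uniform. For $b\ge1$, let $\hat S_b$ be the output of the selector on the rows with $\omega_i\in J_b$. Given the data, $\hat S_b$ contains $j$ with probability $\Pi_j$.

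**Decorrelation.** A small perturbation of the labels makes the columns in $U$ essentially independent. Let $g$ be the density of $\mathcal N(0,\Sigma_{UU})$ relative to $\mathcal N(0,I)$. Put $\omega_i^\circ=\omega_i\,g(X_{i,U})$ and

$$R^\circ_{b,\ell}=\{i:\omega_i^\circ\in J_b^{((2\ell-1)\beta)}\},\qquad1\le\ell\le M+1.$$

Suppose that $U$ is regular. Under either Gaussian law, $\log g$ is a constant plus a quadratic form in standard normal variables. It has mean $O(\xi^2)$, and the matrix of the form has Frobenius norm $O(\xi)$. Bernstein's inequality gives, under either law,

$$\mathbb P\big(|g-1|>\min(\beta,1-p_0-2r_0)\big)\le2e^{-c_0/\xi}=o(1/N),$$

with $c_0>0$ independent of $d$. So w.h.p. $|\omega_i^\circ-\omega_i|\le\beta$ for all $i$, in which case

$$R^\circ_{b,\ell}\subset R_{b,\ell}\subset R^\circ_{b,\ell+1}. \tag{6}$$

Let $\tilde{\mathbb E}$ denote expectation under the *decorrelated law*. Under this law the rows are independent, $X_{i,U}\sim\mathcal N(0,I)$, and the conditional laws of the other columns and of the responses given $\mathbf X_U$ are unchanged. We claim:

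**(D)** Condition on a regular $U$ and on all the sets $R^\circ_{b,\ell}$. Then any nonnegative function of the data in these rows has expectation at most twice its expectation under the decorrelated law.

Indeed, $(X_{i,U},\omega_i^\circ)$ has density $\varphi(x)\mathbf 1\{0\le\omega^\circ\le g(x)\}$, where $\varphi$ is the standard normal density. The conditioning confines each retained label to a set $I\subset[0,p_0+2r_0]$. The density of $X_{i,U}$ is then proportional to $\varphi(x)\,|I\cap[0,g(x)]|/|I|$. This is at most $\varphi$, and it equals $\varphi$ outside a set of Gaussian measure $o(1/N)$. The product of the normalizing factors over the rows is $1+o(1)$, which proves (D).

### B.2 Inequalities for the Log-Likelihoods

Given $U$ and $\mathbf X$, the responses in rows $R$ have density $W(\cdot|\mathbf X_{R,U})$. Define

$$w_R(B)=\log\frac{W(\mathbf Y_R|\mathbf X_{R,B})}{W(\mathbf Y_R|\mathbf X_{R,U})}.$$

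For $B\subset U$ this is almost surely finite. Write $w_{b,\ell}$ when $R=R_{b,\ell}$, and $v_{b,\ell}$ when $R=R^\circ_{b,\ell}$. We omit indices that are fixed.

Likelihood ratios are supermartingales. Thus, for $R\subset R'$ determined by $(\mathbf X,U,\omega)$,

$$\mathbb E\big[e^{w_{R'}(B)}\mid\mathbf X,U,\omega,\mathbf Y_R\big]\le e^{w_R(B)}. \tag{7}$$

**Lemma B.1.** *W.h.p. the following hold for all $b$, all $\ell\le M$ and all $C,C'\subset U$.*

*(a) $v_{b,\ell+1}(C)\lesssim w_{b,\ell}(C)\lesssim v_{b,\ell}(C)\lesssim0$.*

*(b) $v(C)+v(C')\lesssim v(C\cup C')+v(C\cap C')$.*

*(c) $v(C)\lesssim v(C\cap\mathcal H_1)$.*

*(d) For any $B_1,\dots,B_m\subset U\setminus C$, with $B^{(n)}$ the set of features lying in at least $n$ of them,*
$$\sum_{b=1}^m\big[v_{b,\ell}(C\cup B_b)-v_{b,\ell}(C)\big]\lesssim\sum_{n=1}^{m_0}\big[v_{0,\ell}(C\cup B^{(n)})-v_{0,\ell}(C)\big].$$

*Proof.* Part (a) follows from (6), (7) and (M), using $R=\emptyset$ for the last inequality. For the other parts, (D) allows us to bound the expectations needed for (M) under the decorrelated law.

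For (c), condition also on $f$. Because $\Sigma\succ0$, the law $f(\cdot|x)$ depends only on the non-null arguments, for almost every $x$. Under the decorrelated law, the columns in $C\setminus\mathcal H_1$ are therefore independent of the responses and of the columns in $C\cap\mathcal H_1$. Integrating them out gives $\tilde{\mathbb E}\,e^{v(C)-v(C\cap\mathcal H_1)}\le1$.

For (b) and (d), fix $R=R^\circ_{b,\ell}$. Group its rows according to which of the sets $R^\circ_{b',\ell}$ contain them. A *cell* consists of the entries in one group of rows and one column of $U$. There are at most $2^{m+1}k$ cells.

For a union $E$ of cells, let $W_E$ be the density of $\mathbf Y_R$ given the entries in $E$, under the decorrelated law. Put $G(E)=\log W_E(\mathbf Y_R)$. Since the entries are independent,

$$\tilde{\mathbb E}\,e^{G(E)+G(E')-G(E\cup E')-G(E\cap E')}\le\tilde{\mathbb E}\int\frac{W_EW_{E'}}{W_{E\cap E'}}\,d\mu^R=1.$$

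Also $\tilde{\mathbb E}\,e^{G(E)-G(E')}\le1$ when $E\subset E'$. By (M), w.h.p. $G$ is supermodular and increasing up to an error $o(\Delta)$. Applied to whole columns, this gives (b).

For (d), take $R=R^\circ_{0,\ell}$, $E_0=R\times C$ and $E_b=E_0\cup(R^\circ_{b,\ell}\times B_b)$. For fixed responses, the ratio $e^{v_{b,\ell}(C\cup B_b)-v_{b,\ell}(C)}$ integrates to at most one over the entries in $E_b\setminus E_0$. Changing the density of the responses from $W_{E_b}$ to $W_{E_0}$ therefore gives

$$\tilde{\mathbb E}\exp\{v_{b,\ell}(C\cup B_b)-v_{b,\ell}(C)+G(E_0)-G(E_b)\}\le1.$$

By (M), the left side of (d) is $\lesssim\sum_b[G(E_b)-G(E_0)]$.

We finish by uncrossing, as in a standard proof of Shearer's inequality (Chung et al., 1986). Replacing pairs of sets by their union and intersection at most $m^2$ times turns $E_1,\dots,E_m$ into $E^{(1)}\supset\dots\supset E^{(m)}$. Here $E^{(n)}$ consists of the entries covered at least $n$ times. Thus $\sum_bG(E_b)\lesssim\sum_nG(E^{(n)})$.

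No row lies in more than $m_0$ of the sets $R^\circ_{b,\ell}$ with $b\ge1$, so $E^{(n)}=E_0$ for $n>m_0$. For $n\le m_0$ we have $E^{(n)}\subset R\times(C\cup B^{(n)})$. Monotonicity now gives (d). ∎

### B.3 Comparing a Candidate with Its Shadow

We use Nelson's (1973) hypercontractive inequality in the following form. If $Z,Z'$ are jointly Gaussian with all canonical correlations at most $\rho$, then $\mathbb E[h_1(Z)h_2(Z')]\le\|h_1(Z)\|_{1+\rho}\|h_2(Z')\|_{1+\rho}$.

**Lemma B.2.** *Let $(Z_0,Z_1,Z_2)$ be jointly Gaussian, with $Z_1$ standard normal and independent of $Z_0$. Suppose that $\operatorname{Cov}(Z_1|Z_0,Z_2)\succeq(1-\rho^2)I$ for some $\rho\in(0,1)$. Let $W_1(y|Z_0,Z_1)$ be a conditional density, and put $W_0=\mathbb E[W_1|Z_0]$. Let $h(y,Z_0,Z_2)\ge0$ satisfy $\mathbb E\int h\le1$, where the integral is over $y$. Define $h^*$ by*
$$\log\frac{h^*}{W_1}=\frac1{1+\rho}\Big[\log\frac h{W_1}+(1-\rho)\log\frac{W_1}{W_0}\Big],$$
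*with $h^*=0$ where $W_1=0$. Then $\mathbb E\int h^*\le1$.*

*Proof.* Put $\theta=1/(1+\rho)$, so that $h^*=W_1^\theta h^\theta W_0^{-\theta(1-\rho)}$. For fixed $y$, Nelson's inequality conditionally on $Z_0$ gives

$$\mathbb E[h^*|Z_0]\le W_0^{1-\theta}\,\mathbb E[h|Z_0]^\theta.$$

Integrate over $y$ and $Z_0$, and apply Hölder's inequality. ∎

From now on put $\rho=6\sqrt\eta$, which tends to zero. For a candidate $B$, write $C=C(B)$ and $A=\{j\in C\setminus B:s_j\ge\epsilon\}$.

**Lemma B.3.** *W.h.p., for all $b$ and all $\ell\le M$,*
$$\log\sum_B\exp\{w(B)-(1-\rho)v(C)-\operatorname{ex}(B)L\}\lesssim0. \tag{8}$$
*Moreover, w.h.p. every candidate satisfies $\operatorname{ex}(B)L\gtrsim0$ and*
$$w(B)-v(C)+\tfrac\epsilon8\big[v(C)-v(C\setminus A)\big]\lesssim\big(2-\tfrac\epsilon8\big)\big[\operatorname{ex}(B)L-\rho v(C)\big]. \tag{9}$$

*Proof.* The bound on $\operatorname{ex}(B)$ follows from Lemma A.2(c) and Markov's inequality.

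Fix a regular $U$ and a candidate $B$. The decorrelated law of a row has density $1/g(X_U)$ relative to the true law. For $V\subset U\setminus B$, it therefore changes the precision matrix of $X_V$ given $X_{(U\cup B)\setminus V}$ by $(I-\Sigma_{UU}^{-1})_{VV}$. This matrix has norm at most $2\xi$. With $\rho'=1-\epsilon/8$, Lemmas A.2(b) and A.1 give, under the decorrelated law,

$$\operatorname{Cov}(X_{U\setminus C}|X_C,X_B)\succeq(1-\rho^2)I,\qquad\operatorname{Cov}(X_A|X_{C\setminus A},X_B)\succeq\tfrac\epsilon4I\succeq(1-\rho'^2)I.$$

For the second bound we also used that dropping conditioning variables increases the covariance.

Work on the rows $R^\circ_{b,\ell}$, and abbreviate the likelihood (4) of a set $V$ by $W_V$. Let $\chi^\circ$ be either of

$$v(B)-v(C),\qquad\frac{v(B)-v(C)+(1-\rho')[v(C)-v(C\setminus A)]}{1+\rho'},$$

viewed as a function of the responses and columns. In both cases $h=W_Ce^{\chi^\circ}$ satisfies $\tilde{\mathbb E}\int h\le1$. In the first case this holds because $h\le W_B$. In the second it is Lemma B.2 with parameter $\rho'$, applied to $(\mathbf X_{C\setminus A},\mathbf X_A,\mathbf X_B)$, the density $W_C$ and the function $W_B$.

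Now apply Lemma B.2 with parameter $\rho$ to $(\mathbf X_C,\mathbf X_{U\setminus C},\mathbf X_B)$, the density $W_U$ and this $h$. We obtain

$$\tilde{\mathbb E}\exp\Big\{\frac{\chi^\circ+\rho v(C)}{1+\rho}\Big\}\le1.$$

Let $\chi$ be $\chi^\circ$ with the term $v(B)$ replaced by $w(B)$, and put $\Xi(B)=\exp\{(\chi+\rho v(C))/(1+\rho)\}$. The power of $e^{w(B)}$ in $\Xi(B)$ lies in $(0,1]$. By (7), Jensen's inequality and (D), the expectation of $\Xi(B)$ on the event (6), given a regular $U$, is at most 2.

Lemma A.2(c) and Markov's inequality now give $\log\sum_Be^{-\operatorname{ex}(B)L}\,\Xi(B)\lesssim0$ w.h.p. Raise the sum to the power $1+\rho$. Using $\sum x_i^{1+\rho}\le(\sum x_i)^{1+\rho}$ and $\rho\operatorname{ex}(B)L\le\rho\Delta$, we get

$$\log\sum_B\exp\{\chi+\rho v(C)-\operatorname{ex}(B)L\}\lesssim0.$$

The two choices of $\chi$ give (8) and (9). ∎

### B.4 Proof of Proposition 3.2

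For a penalty $0\le\lambda\le2L$, define

$$\Phi_{b,\ell}(\lambda)=\max_{C\subset U}\big[v_{b,\ell}(C)-\lambda|C|\big].$$

The *deficit* of $C$ is $\Phi(\lambda)-v(C)+\lambda|C|\ge0$. The maximizers play the role of the decodable sets of multi-user information theory (Motahari and Khandani, 2011).

Since $v(U)=0$, Lemma B.1(a) gives w.h.p.

$$-2\Delta\le\Phi_{b,\ell+1}\lesssim\Phi_{b,\ell}\lesssim0.$$

So for each $(b,\lambda)$, at most $3/\sigma$ levels $\ell$ have $\Phi_{b,\ell}-\Phi_{b,\ell+1}>\sigma\Delta$. The level $\ell$ is uniform and independent of everything else. Using Lemma B.1(a) again, for each $(b,\lambda)$ we have, with probability at least $1-3\sigma-o(1)$,

$$\max_{C\subset U}\big[w_{b,\ell}(C)-\lambda|C|\big]\gtrsim\Phi_{b,\ell}(\lambda)-\sigma\Delta. \tag{10}$$

The sets counted below have size at most $2k$, so exceptional events contribute $O(\sigma k)$ to their expected sizes.

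From now on $\lambda$ is the penalty drawn by Algorithm 1. Let $B_0$ maximize $v_{0,\ell}(C)-\lambda|C|$ over $C\subset U$. For $b\ge1$, let $B_b$ maximize $v_{b,\ell}(C)-(1-\gamma)L|C|$. Ties are broken by a fixed rule, so none of these sets depends on the knockoffs.

**Step 1: $\mathbb E|\hat B\triangle B_0|=O(\gamma k)$.** Take $b=0$, and let $C$, $A$ and $\operatorname{ex}$ refer to the candidate $\hat B$. Subsets of $U$ are candidates, so (10) gives

$$w(\hat B)-\lambda|\hat B|\gtrsim\Phi(\lambda)-\sigma\Delta. \tag{11}$$

Combining this with (8),

$$(1-\rho)v(C)-\lambda|C|-(\lambda-L)\operatorname{ex}\gtrsim\Phi(\lambda)-\sigma\Delta.$$

Since $\operatorname{ex}\ge-o(k)$, this implies $v(C)\ge-4\Delta$, and hence $-\rho v(C)\lesssim0$. Since $\lambda-L\ge\gamma L$, it then implies that $C$ has deficit at most $2\sigma\Delta$ and that $\operatorname{ex}\le2\sigma k/\gamma$.

By (11), $w(\hat B)-v(C)\gtrsim-\sigma\Delta$. By the deficit bound, $v(C)-v(C\setminus A)\ge\lambda|A|-2\sigma\Delta$. Substituting both in (9) gives

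$$|A|=O\big(\sigma k/(\gamma\epsilon)\big)=O(\gamma k).$$

The expected number of features in $U$ with $s_j<\epsilon$ is at most $\gamma k$. As $|\hat B\triangle C|=2|C\setminus\hat B|+\operatorname{ex}$, we conclude that $\mathbb E|\hat B\triangle C|=O(\gamma k)$.

It remains to compare $C$ with $B_0$. Put $\lambda^\pm=\lambda\pm\gamma^2L$. Bound $\Phi(\lambda^-)$ below using $C\cup B_0$, and $\Phi(\lambda^+)$ using $C\cap B_0$. Lemma B.1(b) gives

$$\gamma^2L\,|C\triangle B_0|\lesssim\Phi(\lambda^-)+\Phi(\lambda^+)-2\Phi(\lambda)+2\sigma\Delta.$$

The function $\Phi$ is convex with slopes in $[-k,0]$. Its second differences are therefore nonnegative, and their sum over the $1/\gamma$ values of $\lambda$ is at most $\gamma^2Lk$. Averaging over $\lambda$ gives $\mathbb E|C\triangle B_0|\le\gamma k+O(\sigma k/\gamma^2)=O(\gamma k)$.

**Step 2: $\mathbb E|(\hat S_b\cap U)\setminus B_b|=O(\gamma k)$ for $b\ge1$.** Let $\mathcal D$ consist of $\omega$, $\ell$, the selector's randomness, and the original features and responses in $R_{b,\ell}$. It determines $\hat S_b$. Given $\mathcal D$, the unordered set $U$ has posterior probabilities proportional to $e^{w(S)}$, where $S$ ranges over sets of $k$ original features. Let $S'$ be a fresh draw from this posterior.

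We first bound the normalizing constant. Fix a set of positions of $U$, and let $C$ be the features in those positions. Given $C$, $\omega$ and $\mathbf X$, the density of the responses is the average of the likelihoods of the sets $S\supset C$. There are $\binom{d-|C|}{k-|C|}\ge e^{(k-|C|)L}$ such sets. The ratio of the likelihood of $C$ to this average has expectation at most one. By (M) and (10),

$$\log\sum_Se^{w(S)}\gtrsim\max_{C\subset U}\big[w(C)+(k-|C|)L\big]\gtrsim\Delta+\Phi(L)-\sigma\Delta.$$

By (8), the sets $S$ whose shadow $C$ satisfies $(1-\rho)v(C)-L|C|<\Phi(L)-2\sigma\Delta$ contribute at most $\exp\{\Delta+\Phi(L)-2\sigma\Delta+o(\Delta)\}$ to this sum. Their posterior probability thus tends to zero.

Outside an event of probability $O(\sigma)$, the shadow $C=C(S')$ therefore has $v(C)\ge-4\Delta$, and has deficit at most $3\sigma\Delta$ at penalty $L$. The definition of $B_b$ and Lemma B.1(b) give

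$$(1-\gamma)L|C\setminus B_b|\ge v(C\cup B_b)-v(B_b)\gtrsim v(C)-v(C\cap B_b)\ge L|C\setminus B_b|-3\sigma\Delta.$$

Hence $|C\setminus B_b|\le4\sigma k/\gamma$.

Write $P_j=\mathbb P(j\in U|\mathcal D)$. Since $S'\cap U\subset C$,

$$\mathbb E\sum_{j\in U\setminus B_b}P_j=\mathbb E|(S'\cap U)\setminus B_b|=O(\gamma^2k).$$

So the expected number of $j\in U\setminus B_b$ with $P_j>\gamma$ is $O(\gamma k)$. The expected number of $j\in\hat S_b\cap U$ with $P_j\le\gamma$ is at most $\gamma k$, because $\hat S_b$ is determined by $\mathcal D$ and has at most $k$ elements. This completes the step.

**Step 3: Frequently selected features have large scores.** Let $n_j$ be the number of $b\ge1$ with $j\in B_b$. By the definition of $B_b$ and Lemma B.1(b),

$$(1-\gamma)L|B_b\setminus B_0|\le v_{b,\ell}(B_b)-v_{b,\ell}(B_b\cap B_0)\lesssim v_{b,\ell}(B_0\cup B_b)-v_{b,\ell}(B_0).$$

Sum over $b$, and apply Lemma B.1(d) with $C=B_0$ to the sets $B_b\setminus B_0$. By the definition of $B_0$, each resulting increment is at most $\lambda|B^{(n)}|$. Thus w.h.p.

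$$(1-\gamma)L\sum_{j\in U\setminus B_0}n_j\lesssim\lambda\sum_{j\in U\setminus B_0}\min(n_j,m_0).$$

Since $\lambda\le(1+2\gamma)L$, it follows that $\mathbb E\sum_{j\in U\setminus B_0}(n_j-m_0)_+=O(\gamma k)$.

Let $\hat n_j$ be the number of $b$ with $j\in\hat S_b$. For each $j\in U$,

$$\frac{\hat n_j-m_0}m-\mathbf 1\{j\in\hat B\}\le\frac{(\hat n_j-n_j)_+}m+\mathbf 1\{j\notin B_0\}\frac{(n_j-m_0)_+}m+\mathbf 1\{j\in B_0\setminus\hat B\}.$$

The right side is nonnegative. By Steps 1 and 2 and the preceding bound, its sum over $U$ has expectation $O(\gamma k)$. Given $(\mathbf X,\mathbf Y,U,f)$, the left side has expectation $\Pi_j-m_0/m-\psi_j$. Hence

$$\mathbb E\sum_{j\in U}(\Pi_j-m_0/m-\psi_j)_+=O(\gamma k).$$

As $\alpha=p'-m_0/m$, this bounds the second term of (5).

**Step 4: Null columns and redrawn knockoffs.** Lemma B.1(c) and the definition of $B_0$ give $\lambda|B_0\setminus\mathcal H_1|\lesssim0$ w.h.p. Together with Step 1, this gives

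$$\mathbb E\sum_{c\notin\mathcal H_1}\psi_c=\mathbb E|\hat B\setminus\mathcal H_1|=O(\gamma k).$$

Finally, let $\hat B'$ be computed from redrawn knockoffs with the same $(\omega,\ell,\lambda)$. The set $B_0$ is unchanged, so Step 1 applies to both runs. Therefore

$$\mathbb E\sum_j|\psi_j-\psi'_j|\le\mathbb E|\hat B\triangle\hat B'|=O(\gamma k).$$

All three terms of (5) are now bounded. ∎

### B.5 Proof of Theorem 3.1

Let $\mu_0$ be a probability measure equivalent to $\mu$. Let $\nu$ be the product of the law of $\mathbf X$ and $\mu_0^N$. The equivariant maps $\psi$ with entries in $[0,1]$ form a bounded, closed, convex subset of $L^2(\nu)$, which is thus weakly compact.

Under each $\mathbb P_f$, the law of $(\mathbf X,\mathbf Y)$ is absolutely continuous with respect to $\nu$. So $\operatorname{Risk}(f,\cdot)$ is norm-continuous on this set. It is also convex, and hence weakly lower semicontinuous.

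The minimax theorem of Fan (1953) allows minimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set, and concave in a second argument ranging over a convex set. Taking that second set to be the finitely supported priors, Proposition 3.2 gives

$$\min_\psi\sup_f\operatorname{Risk}(f,\psi)=\sup_\pi\min_\psi\int\operatorname{Risk}(f,\psi)\,\pi(df)\le K\gamma$$

for large $d$. Since $\gamma$ is arbitrary, a minimizer $\psi$ has $\sup_f\operatorname{Risk}(f,\psi)\to0$. Averaging over the permutations of copies gives a version of $\psi$ that is equivariant everywhere.

Draw $t$ uniformly from $[\alpha/4,\alpha/2]$, independently of the data, and set $T_c=\mathbf 1\{\psi_c>t\}$. These scores are equivariant for each $t$, which proves part 1.

Let $S_1$ be the set of original columns with score 1, and let $n$ be the number of knockoff columns with score 1. We have

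$$T_c\le\tfrac4\alpha\psi_c,\qquad1-T_j\le\tfrac2\alpha(\alpha-\psi_j)_+,\qquad\mathbb E_t|T_j-T'_j|\le\tfrac4\alpha|\psi_j-\psi'_j|.$$

So parts 2 and 3 hold with $S_1$ in place of $\hat{\mathcal S}$, and $\sup_f\mathbb E_fn=o(k)$.

The set $S_2=\{j:\kappa_j=0,\ \tau_j=1\}$ is obtained from $S_1$ by removing at most $n$ features. The procedure returns $S_2$ if (3) holds at $\tau=1$, and returns nothing otherwise. Since $\kappa q\ge1$, failure of (3) implies $|S_2|\le n$. In both cases $\hat{\mathcal S}\subset S_1$ and $|S_1\setminus\hat{\mathcal S}|\le2n$. Parts 2 and 3 follow. ∎

## C SUPPLEMENT TO SECTION 4

### C.1 Proof of Corollary 4.1

Fix $1/(1+\delta)<p<p'<1$. Define a selector that applies $\hat S_0$ to the first $N_0$ rows it receives and truncates the output to $k$ features. If it receives fewer rows, it returns nothing.

Truncation at most doubles $|\hat S_0\triangle\mathcal H_1|$. A subsample of rate $p$ has at least $N_0$ rows with probability tending to one. Hence $\mathbb E_f\sum_{j\in\mathcal H_1}(1-\Pi_j)=o(k)$ uniformly on $\mathcal F$. The expected number of non-nulls with $\Pi_j<p'$ is therefore $o(k)$, and Theorem 3.1 finishes the proof. ∎

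### C.2 Proof of Proposition 4.2

Take $k=1$, $\Sigma=D=I$, a fixed $\kappa$, and $N\to\infty$. Divide the line into $d$ bins of equal Gaussian measure, numbered from 1 to $d$. With probability $1/N$, let $Y$ be the number of the bin containing $X_U$. Otherwise let $Y=0$.

When exactly one row has a nonzero response, say that a column *matches* if its entry in that row lies in the indicated bin. The selector returns the matching original feature if there is exactly one. In all other cases it returns nothing.

Let $E_1$ be the event that there is exactly one nonzero response, and that the matching columns are exactly $U$ and one knockoff of another feature. Define $E_2$ in the same way, with an original column as the second match. Both events have probability bounded away from zero. Swapping the matching knockoff with its original maps the conditional law given $E_1$ to the conditional law given $E_2$.

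On $E_1$ we have $\Pi_U=p$. If part 2 of the theorem held with $p'=p$, then $\mathbb P(U\in\hat{\mathcal S}|E_1)\to1$.

Say that a column *wins* if it has strictly the highest score among the columns of its feature. By equivariance, $U$ wins w.h.p. given $E_2$. Given $E_2$ and the data, the two matching columns are equally likely to be $U$, so both win w.h.p. By equivariance again, both win w.h.p. given $E_1$.

The swap therefore turns a knockoff winner into an original winner. This can only lower the ratio in (3) at each threshold, so $\mathbb P(U\in\hat{\mathcal S}|E_2)\to1$. By the symmetry between the two matches, the matching null is also selected w.h.p. given $E_2$. This contradicts $\mathbb E|\hat{\mathcal S}\setminus\mathcal H_1|=o(1)$. ∎
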